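# Regular Tropicalizations of Hyperbolicity Cones: Three Obstructions beyond Quadratic Facets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Skomra showed that if the signed tropicalization of a hyperbolicity cone is regular, then its facets are tropically quadratic. We determine how far this theorem can be strengthened. We give three convex semialgebraic cones, in dimensions 3, 4 and 5, whose signed tropicalizations are regular and have tropically quadratic facets, but do not come from any hyperbolicity cone. Among regular tropicalizations of convex semialgebraic cones with such facets, we prove that the local shapes of these examples are the only obstructions. The gap can be large. In dimension $4r-1$, we construct a regular set with tropically quadratic facets that is the tropicalization of a projected hyperbolicity cone only if at least $(r-1)^2$ variables are projected out, whatever the degree. This bound is attained.

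*Keywords:* Tropical geometry, Hyperbolicity cones, Spectrahedra, Lifting variables, Non-Archimedean fields

*AMS Subject Classification:* 90C25, 14T05, 14P10

## 1. INTRODUCTION

The image of a convex semialgebraic set under a non-Archimedean valuation is a piecewise linear object. It is natural to ask what this object remembers about the type of constraints that define the set. Develin and Yu (2007) studied this for polyhedra. Yu (2015) and Allamigeon et al. (2020) showed that the tropical positive semidefinite cone and generic tropical spectrahedra are described by minors of order at most two. Le Texier (2021) studied hyperbolic plane curves. Once projections are allowed, the unsigned valuation no longer distinguishes spectrahedra from arbitrary convex semialgebraic sets (Allamigeon et al., 2019).

For hyperbolicity cones in any dimension, Skomra (2022, Theorem 18) found a necessary condition. If the signed valuation is regular, then its facets have equations of the form $x_k=\lambda+x_i$ or $x_k=\lambda+(x_i+x_j)/2$. He pointed out that this condition treats each facet separately and does not give a global characterization.

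In this work, we show that the condition is not sufficient and identify everything that it misses. There is one further obstruction involving signs and two involving faces of codimension two. Faces of higher codimension impose nothing more. We then prove that the obstructions in codimension two can force quadratically many lifting variables. Lower bounds such as those of Raghavendra et al. (2017) and Fawzi and Safey El Din (2018) concern the size of matrices. Ours concerns the number of variables, allows any size or degree, and applies to all cones with the given tropicalization.

Our condition in codimension two is akin to the exchange property that Brändén (2010) proved for valuations of stable polynomials. We use the left sum and the separation method of Loho and Skomra (2022), and we lift tropical inequalities to $2\times2$ blocks in the spirit of Allamigeon et al. (2020). The lower bound draws on two further ideas: acting on the exponents of series, as in Bodirsky et al. (2026), and midpoint convexity, as in Blekherman et al. (2022).

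## 2. PRELIMINARIES

### 2.1 Signed valuations

We use the setting of Skomra (2022). The real closed field $\mathbb K$ consists of the generalized Puiseux series in $t$ that converge absolutely for large $t$. The map $\mathsf{val}$ returns the leading exponent, and $\mathsf{sval}$ also records the sign. The values of $\mathsf{sval}$ form the ordered set $\mathbb T_\pm$, which is homeomorphic to $\mathbb R$. An element $x\in\mathbb T_\pm$ has a sign $\operatorname{tsign}(x)$ and a modulus $|x|\in\mathbb R\cup\{-\infty\}$. A set is *regular* if it is the closure of its interior.

A *lift* of $x\in\mathbb R^n$ with signs $\sigma\in\{\pm1\}^n$ is a point of $\mathbb K^n$ with valuation $x$ and sign vector $\sigma$. The *maximal stratum* $W_\sigma$ of $\mathsf{sval}(\boldsymbol X)$ is the set of $x\in\mathbb R^n$ that have such a lift in $\boldsymbol X$. If $\boldsymbol X$ is semialgebraic, then $W_\sigma$ is *semilinear*, meaning a finite union of closed polyhedra with rational normals. If $\boldsymbol X$ is also closed, then $\mathsf{sval}(\boldsymbol X)$ is closed (Allamigeon et al., 2020; Jell et al., 2022).

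We write $x\vee y$ for the coordinatewise maximum, $e_i$ for the unit vectors, and $\mathbf 1$ for the all-ones vector. Until Section 6, $\boldsymbol X\subset\mathbb K^n$ is a nonempty convex semialgebraic cone such that $X=\mathsf{sval}(\boldsymbol X)$ is regular.

**Lemma 1.**

(a) If $x\in W_\sigma$ and $y\in W_\tau$, then $x\vee y\in W_\rho$, where $\rho_l=\sigma_l$ if $x_l\ge y_l$ and $\rho_l=\tau_l$ otherwise.

(b) If $x\in\operatorname{int}W_\sigma$, then every lift of $x$ with signs $\sigma$ lies in $\operatorname{int}\boldsymbol X$.

*Proof.* For (a), take lifts $\boldsymbol x,\boldsymbol y\in\boldsymbol X$ and form $\boldsymbol x+\varepsilon\boldsymbol y$ with a small real $\varepsilon>0$. For (b), let $\boldsymbol x$ be the given lift. For small $\delta>0$, the $2^n$ points of $x+\{\pm\delta\}^n$ have lifts in $\boldsymbol X$ with signs $\sigma$. There is one in each open orthant centered at $\boldsymbol x$, so $\boldsymbol x$ lies in the interior of their convex hull. ∎

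### 2.2 Facets and reflex ridges

A *regular tropical cone* is a regular semilinear subset of $\mathbb R^n$ that is stable under $\vee$ and under *shifts*, that is, translations by multiples of $\mathbf 1$. Every $W_\sigma$ is one. For $h\in(\mathbb R\cup\{+\infty\})^n$ with $h_k$ finite, let $\mathsf H(k,h)$ denote the inequality
$$x_k-h_k\le\max_{l\ne k}(x_l-h_l).$$

**Definition 2.** A point $c$ is a *facet point* of $W$ if $W$ agrees near $c$ with a closed halfspace whose boundary contains $c$. It is a *reflex point* if $W$ agrees near $c$ with the union of two closed halfspaces bounded by distinct hyperplanes through $c$.

The shape of the halfspace in the next lemma is that of Skomra (2022, Corollary 13).

**Lemma 3.** Let $W$ be a regular tropical cone.

(a) The intersection of $\operatorname{int}W$ with any open box is connected.

(b) At a facet point $c$, the halfspace is $\{x_k\le\lambda+p^Tx\}$ with $p\ge0$, $p_k=0$ and $\sum_ip_i=1$. Moreover, $\mathsf H(k,c)$ holds on $W$. We call $k$ the *head* and $p$ the *slope*.

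(c) At a reflex point, the two halfspaces have the same head.

*Proof.* (a) The interior is stable under $\vee$ because $(x\vee y)+v=(x+v)\vee(y+v)$. The paths $x\vee(y+s\mathbf 1)$ and $(x+s\mathbf 1)\vee y$, for $s\le0$, join $x$ and $y$ to $x\vee y$. They stay in every box that contains $x$ and $y$.

(b) The outer normal $\nu$ has sum zero. If $\nu_k,\nu_l>0$ with $k\ne l$, then the two points $c\pm\varepsilon(\nu_le_k-\nu_ke_l)$ lie in $W$ but their maximum does not. So $\nu$ has exactly one positive entry. If $x\in W$ violated $\mathsf H(k,c)$, then the maximum of $c$ and a suitable shift of $x$ would be $c+\varepsilon e_k\notin W$.

(c) Let $k$ be the head of the first halfspace. Passing to the limit in (b), we see that $\mathsf H(k,c)$ holds on $W$ for the reflex point $c$. Hence $c+\varepsilon e_k\notin W$, so the second normal also has a positive $k$th entry. ∎

### 2.3 Hyperbolicity cones

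A form $\boldsymbol P$ of degree $d$ is *hyperbolic* with respect to $\boldsymbol e$ if $\boldsymbol P(\boldsymbol e)>0$ and $\boldsymbol s\mapsto\boldsymbol P(\boldsymbol s\boldsymbol e-\boldsymbol x)$ splits over $\mathbb K$ for all $\boldsymbol x$. Its *hyperbolicity cone* $\boldsymbol Y$ consists of the points $\boldsymbol x$ for which all roots are nonnegative. The following facts (Renegar, 2006) hold over $\mathbb K$ by Tarski's transfer principle.

- The cone $\boldsymbol Y$ is closed and convex, and $\boldsymbol P$ vanishes on its boundary.
- Its interior $\boldsymbol Y^\circ$ is defined by the positivity of the directional derivatives $D^j_{\boldsymbol e}\boldsymbol P$ for $0\le j<d$.
- The form $\boldsymbol P$ is hyperbolic with respect to every point of $\boldsymbol Y^\circ$, with the same cone.

## 3. MAIN RESULTS

### 3.1 Three obstructions

A slope is *linear* if it equals some $e_i$. It is *quadratic* if it equals $(e_i+e_j)/2$ with $i\neq j$.

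**Definition 4.** We consider three conditions on $X$, each imposed on every maximal stratum $W_\sigma$.

- **(F)** The slope at every facet point is linear or quadratic.
- **(R)** At every reflex point, the two slopes are both linear or have intersecting supports.
- **(M)** If $c$ is a facet point with head $k$ and quadratic slope, then $c\notin\operatorname{int}W_{\sigma'}$, where $\sigma'$ is $\sigma$ with the $k$th sign reversed.

Condition (F) is the conclusion of Skomra (2022, Theorem 18).

**Example 5.** Consider the following convex cones, in which $\boldsymbol a,\boldsymbol b,\boldsymbol c,\boldsymbol d\ge0$:
$$\boldsymbol E_1=\{\boldsymbol y\le\sqrt{\boldsymbol{ab}}\}\subset\mathbb K^3,$$
$$\boldsymbol E_2=\{0\le\boldsymbol y\le\sqrt{\boldsymbol{ab}}+\boldsymbol c\}\subset\mathbb K^4,$$
$$\boldsymbol E_3=\{0\le\boldsymbol y\le\sqrt{\boldsymbol{ab}}+\sqrt{\boldsymbol{cd}}\}\subset\mathbb K^5.$$
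Their signed valuations are regular and satisfy (F). The first has the stratum $\{y\le\frac{a+b}2\}$ for $\boldsymbol y>0$ and the stratum $\mathbb R^3$ for $\boldsymbol y<0$. It satisfies (R) and violates (M). The other two have one nonempty maximal stratum each:
$$\{y\le\max(\tfrac{a+b}2,c)\},\qquad\{y\le\max(\tfrac{a+b}2,\tfrac{c+d}2)\}.$$
They satisfy (M) and violate (R).

When (F) holds, every violation of (R) or (M) has one of these three local shapes, up to translation, signed permutation of coordinates, and unused coordinates. Our first theorem says that this list is complete.

**Theorem 6.** Suppose that $X\subset\mathbb T_\pm^n$ is regular and is the signed valuation of a nonempty convex semialgebraic cone. Then the following are equivalent:

1. $X$ is the signed valuation of a hyperbolicity cone.
2. $X$ satisfies (F), (R) and (M).

A violation of (M) needs three coordinates and two strata. Under (F), a violation of (R) needs four coordinates. Taking products of the examples with orthants gives the exact range in which Skomra's theorem has a converse.

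**Corollary 7.** Under the assumptions of Theorem 6, condition (F) implies (1) for all $X$ if and only if $n\le2$. For cones contained in $\mathbb K^n_{\ge0}$, it does so if and only if $n\le3$.

The cone that we construct in Theorem 6 is defined by linear matrix inequalities of order at most two. As a by-product, Problem 20 of Skomra (2022), the tropical analogue of the generalized Lax conjecture, has a positive answer for regular sets. For a counterexample to the classical conjecture, see OpenAI (2026). We make no claim about sets that are not regular.

### 3.2 A lower bound on lifting variables

For $r\ge2$, let $\boldsymbol X_r\subset\mathbb K_{\ge0}^{4r-1}$ be the convex cone with coordinates $\boldsymbol a_1,\dots,\boldsymbol a_r,\boldsymbol b_1,\dots,\boldsymbol b_r,\boldsymbol y_2,\dots,\boldsymbol y_{2r}$ defined by $\boldsymbol y_k\le\sum_{i+j=k}\sqrt{\boldsymbol a_i\boldsymbol b_j}$. Its signed valuation $X_r$ consists of the tropically nonnegative points such that
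$$y_k\le\max_{i+j=k}\frac{a_i+b_j}{2}\qquad(2\le k\le2r).\tag{1}$$
This set is regular and satisfies (F) and (M), so only (R) fails.

**Theorem 8.** Let $\boldsymbol Y\subset\mathbb K^N$ be a hyperbolicity cone of any degree, and let $\pi$ be a linear map such that $\mathsf{sval}(\pi(\boldsymbol Y))=X_r$. Then
$$N\ge r^2+2r=(4r-1)+(r-1)^2.$$
Equality is attained by a spectrahedral cone.

The bound applies to all spectrahedral cones, since each is a hyperbolicity cone in its linear span.

## 4. NECESSITY OF THE CONDITIONS

Let $\boldsymbol P=\sum_\mu\boldsymbol c_\mu\boldsymbol x^\mu$ be hyperbolic with cone $\boldsymbol Y$. A *domain* of $\boldsymbol P$ is a nonempty set of the form
$$\{x:\mu\text{ is the unique maximizer of }\mathsf{val}(\boldsymbol c_\mu)+\mu^Tx\}.$$
Domains are open polyhedra, and we call their facets *walls*. A domain is *inner* if it contains the valuation of a point of $\boldsymbol Y^\circ\cap\mathbb K^n_{>0}$. The next lemma refines Proposition 17 and Theorem 18 of Skomra (2022). It does not assume regularity.

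**Lemma 9.** Let $C$ be an inner domain.

(a) Every positive lift of a point of $C$ lies in $\boldsymbol Y^\circ$.

(b) Each wall of $C$ is given by an inequality $x_k\le\lambda+x_i$ or $2x_k\le\lambda+x_i+x_j$, with distinct indices. In the second case, let $b$ be in the relative interior of the wall. Then $\boldsymbol P$ vanishes at a positive lift of $b$, and at a lift whose only negative coordinate is the $k$th.

*Proof.* (a) The positive lifts of an open box contained in $C$ form a convex set on which $\boldsymbol P$ has no zero. If this set meets $\boldsymbol Y^\circ$, it is contained in $\boldsymbol Y^\circ$. Any two points of $C$ are joined by a chain of overlapping boxes in $C$.

(b) Rescale so that $b=0$ and the largest valuation of a coefficient of $\boldsymbol P$ is $0$. Let $\delta$ be the primitive integer outer normal of the wall. Its entries sum to zero. Modulo series of negative valuation, $\boldsymbol P$ reduces to $z^\mu q(z^\delta)$, where $q$ is a nonconstant real polynomial with $q(0)\ne0$.

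Let $\delta^+$ be the positive part of $\delta$, with support $T$ and sum $m$. Let $\boldsymbol u$ have coordinates $t^{-\eta}$ on $T$ and $1$ elsewhere. For small $\eta>0$, part (a) gives $\boldsymbol u\in\boldsymbol Y^\circ$. Let $v$ have coordinates $\pm1$ on $T$ and $0$ elsewhere. The polynomial $\boldsymbol s\mapsto\boldsymbol P(\boldsymbol s\boldsymbol u+v)$ splits over $\mathbb K$, and its reduction is a nonzero monomial in $s$ times $q(v^{\delta^+}s^{-m})$. The nonzero roots of this reduction are the leading coefficients of the roots of valuation zero. In particular, they are real.

Let $\zeta$ be a complex root of $q$. For every choice of $v$, all solutions of $s^m=v^{\delta^+}/\zeta$ are real. Hence $m\le2$. If $m=1$, then $\delta=e_k-e_i$. If $m=2$, then $v^{\delta^+}/\zeta>0$ for all $v$, so $\delta^+=2e_k$ and $\zeta>0$. Primitivity gives $\delta=2e_k-e_i-e_j$ with $i\ne j$. A root $\boldsymbol s$ of valuation zero with leading coefficient $\zeta^{-1/2}$ gives the required zero $\boldsymbol s\boldsymbol u+v$, for each sign $v_k$. ∎

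*Proof of Theorem 6, (1)⇒(2).* Take $\boldsymbol X=\boldsymbol Y$ and change signs so that the stratum $W$ under consideration is the positive one. By regularity, Lemma 1(b) and Lemma 9(a), $W$ is the union of the closures of the inner domains. Lemma 9(b) then gives (F). It also gives (M), because $\boldsymbol P$ has no zero over the interior of a stratum by Lemma 1(b).

Suppose that (R) fails at a reflex point $c$ with head $k$. The slopes $p,p'$ have disjoint supports, and we may assume that $p=(e_i+e_j)/2$. Move $c$ along the ridge into the relative interior of an $(n-2)$-dimensional face of the complex of domains. The domains around $c$ form the normal fan of a polygon, so each has angle less than $\pi$. Hence some wall through $c$ enters the open halfspace of slope $p'$.

This wall meets $\operatorname{int}W$, so Lemmas 9(b) and 1(b) show that its normal is a difference of two unit vectors. The wall contains the ridge, so this normal equals $\alpha(e_k-p)+\beta(e_k-p')$. Its $i$th and $j$th entries both equal $-\alpha/2$, which forces $\alpha=0$. Thus the wall lies in the boundary of the halfspace of slope $p'$, a contradiction. ∎

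## 5. SUFFICIENCY OF THE CONDITIONS

Assume (F), (R) and (M). Lemma 3(b) gives a supporting inequality at every facet point. The task is to replace this infinite family by finitely many quadratic inequalities with suitable signs.

### 5.1 Forgetting all signs but one

Fix a finite arrangement of hyperplanes parallel to $\mathbf 1$ such that every $W_\sigma$ is a union of closures of regions. Its relatively open faces are called *cells*. For an index $k$ and a sign $s$, put
$$S_k^s=\bigcup_{\sigma_k=s}W_\sigma.$$
This is a regular tropical cone by Lemma 1(a).

We will use the following consequence of Lemma 3(a). Near a boundary point that lies in an $(n-2)$-cell, each of the sets $W_\sigma$ and $S_k^s$ is the product of that cell with a single planar sector.

**Lemma 10.** Let $S=S_k^s$.

(a) If $\sigma_k=s$ and $c$ is a facet point of $W_\sigma$ with head $k$, then $S=W_\sigma$ near $c$. Conversely, near a facet point of $S$ that lies in an $(n-1)$-cell, $S$ agrees with some $W_\sigma$ with $\sigma_k=s$.

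(b) Condition (R) holds at every reflex point of $S$ that has head $k$ and lies in an $(n-2)$-cell.

*Proof.* (a) By Lemma 1(a), the proof of Lemma 3(b) shows that $\mathsf H(k,c')$ holds on all of $S$, for every facet point $c'$ near $c$. This gives the first claim. For the converse, choose a stratum in the union that contains the adjacent region of $S$.

(b) Near such a point, write $S=\{x_k\le\max(f(x),f'(x))\}$ with $f,f'$ affine. Suppose that their slopes have disjoint supports $I,I'$. Near the point, each of the sets
$$\Phi=\{x_k=f>f'\},\qquad\Phi'=\{x_k=f'>f\}$$
lies in a single cell. So locally $\Phi\subset W_\sigma$ and $\Phi'\subset W_{\sigma'}$, with $\sigma_k=\sigma'_k=s$. Let $\tau$ agree with $\sigma'$ on $I'$ and with $\sigma$ elsewhere. Let $L$ be the complement of $I'\cup\{k\}$, so that $I\subset L$.

Take a nearby $v\in\Phi\cup\Phi'$ and put $\delta=2|f(v)-f'(v)|$. Define $x$ by lowering $v$ by $\delta$ on $I'$ and setting $x_k=f(v)$. Define $x'$ by lowering $v$ by $\delta$ on $L$ and setting $x'_k=f'(v)$. Then $x\in\Phi$ and $x'\in\Phi'$, and Lemma 1(a) gives $v=x\vee x'\in W_\tau$.

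Thus the sector of $W_\tau$ is contained in that of $S$ and contains both of its boundary rays. The two sectors coincide, and (R) for $W_\tau$ shows that both slopes are linear. ∎

### 5.2 Supporting inequalities

Let $\ell\in\mathbb T_\pm^n$. Its *terms* at $(\sigma,x)$ are the numbers $|\ell_l|+x_l$, with signs $\operatorname{tsign}(\ell_l)\sigma_l$. Let $\ell^+(\sigma,x)$ and $\ell^-(\sigma,x)$ be the largest positive and the largest negative term, with $\max\emptyset=-\infty$.

We call $\ell$ *valid* if it is not identically $-\infty$ and $\ell^+(\sigma,x)\ge\ell^-(\sigma,x)$ whenever $x\in W_\sigma$. The inequality is then strict on $\operatorname{int}W_\sigma$, since otherwise we could raise a coordinate that attains $\ell^-$. A nonzero linear form that is nonnegative on $\boldsymbol X$ has a valid signed valuation.

**Lemma 11.** If $\mathsf H(k,h)$ holds on $S_k^s$, then there is a linear form $\boldsymbol\ell$, nonnegative on $\boldsymbol X$, with $\boldsymbol\ell_k=-st^{-h_k}$ and $\mathsf{val}(\boldsymbol\ell)\le-h$.

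*Proof.* Rescale so that $s=1$ and all finite entries of $h$ are $0$. Let $J=\{l\ne k:h_l=0\}$. Consider the ratios $\boldsymbol x_k/\max_{l\in J}|\boldsymbol x_l|$ over points of $\boldsymbol X$ with nonzero coordinates and $\boldsymbol x_k>0$. They form a semialgebraic set of series of valuation at most $0$. If this set is nonempty, it has a supremum in $\mathbb K$, again of valuation at most $0$.

By density, there is therefore a real $M>0$ such that $\boldsymbol X$ is disjoint from the open convex cone $\{\boldsymbol x_k>M\max_{l\in J}|\boldsymbol x_l|\}$. If $J$ is empty, this cone is read as $\{\boldsymbol x_k>0\}$. The separation theorem holds for semialgebraic convex sets over $\mathbb K$ by transfer. A separating form is supported on $J\cup\{k\}$ and satisfies $M\boldsymbol\ell_k+\sum_{l\in J}|\boldsymbol\ell_l|\le0$. Normalize it so that $\boldsymbol\ell_k=-1$. ∎

Let $\Delta$ be the finite set of numbers $\gamma$ such that some cell lies in a hyperplane $x_l-x_i=\gamma$ with $l\ne i$. Consider a facet point $c$ of $W_\sigma$, with head $k$, slope $p$ and hyperplane $\Pi=\{x_k=\lambda+p^Tx\}$. Let $I$ be the support of $p$, and let $J$ be the complement of $I\cup\{k\}$.

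We call $c$ *generic* if it lies in an $(n-1)$-cell and $c_l-c_i\notin\Delta$ for all $i\in I$ and $l\notin\{i,k\}$. Generic points are dense among facet points. Fix one, and put
$$S=S_k^{\sigma_k},\qquad\Lambda=\{z:z_l=c_l\text{ for }l\notin J\}\subset\Pi.$$
Let $\Omega$ be the interior of $S\cap\Lambda$ relative to $\Lambda$. The hyperplanes $z_l=c_i+\gamma$, for $l\in J$, $i\in I$ and $\gamma\in\Delta$, cut $\Lambda$ into finitely many open *grid boxes*. A point $z\in\Omega$ that lies in an $(n-1)$-cell is *blocked* if $z+\varepsilon e_k\notin S$ for small $\varepsilon>0$, and *free* otherwise.

The next lemma is where (R) passes from a local condition to a global one.

**Lemma 12.** Blocked and free points together are dense in $\Omega$. No grid box contains points of both kinds.

*Proof.* Let $E\subset\Pi$ be a cell that meets $\Lambda$. Its affine span projects onto $\mathbb R^I$. Indeed, $E$ is stable under shifts, and if $I=\{i,j\}$, then $x_i-x_j$ is nonconstant on $E$ by genericity. Hence the codimension of $E\cap\Lambda$ in $\Lambda$ equals that of $E$ in $\Pi$. This proves density.

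Let $B$ be a grid box. The paths used in Lemma 3(a) show that $\Omega\cap B$ is connected. It stays connected when cells of dimension at most $n-3$ are removed. Suppose that it contains both kinds of points. Then some $z\in\Omega\cap B$ lies in an $(n-2)$-cell that separates a blocked cell of $\Pi$ from a free one.

Consider the sector of $S$ at $z$. It starts at the blocked ray, on the side $x_k<\lambda+p^Tx$, and extends beyond the opposite ray, which is free. So $z$ is a reflex point with head $k$, slope $p$ and a second slope $p'$.

By (F) and Lemma 10, $p-p'$ is a positive multiple of $e_i-e_l$, where $i\in I$ and $l\notin\{i,k\}$. The cell of $z$ lies in both bounding hyperplanes, so $z_l-z_i\in\Delta$. If $l\in I$, this contradicts genericity. If $l\in J$, it contradicts $z\in B$. ∎

Call a grid box *blocked* if it contains a blocked point. The box of $c$ is blocked by Lemma 10(a). Among the blocked boxes whose upper corner is at least $c$, choose a box $B$ whose upper corner $h\in(\mathbb R\cup\{+\infty\})^n$ is coordinatewise maximal. We have $h_l=c_l$ for $l\notin J$ and $h_l>c_l$ for $l\in J$.

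**Lemma 13.** The inequality $\mathsf H(k,h)$ holds on $S$. If $p$ is quadratic, then it holds on every maximal stratum, and there is a valid vector $\ell$ with $|\ell|=-h$.

*Proof.* Fix $z^0\in\Omega\cap B$.

*The inequality.* Suppose that $\mathsf H(k,h)$ fails on $W_\tau$. By regularity and a shift, there is $x\in\operatorname{int}W_\tau$ with $x_k=c_k$ and $x_l<h_l$ for $l\ne k$. By Lemma 1(a), $z=z^0\vee x$ lies in $\Omega\cap B$. After translating $z^0$ and $x$ by the same small vector supported on $J$, we may assume that $z$ is blocked.

For small $\varepsilon>0$, we have $x+\varepsilon e_k\in W_\tau$. If $\tau_k=\sigma_k$, this gives $z+\varepsilon e_k\in S$, a contradiction.

Now let $\tau_k=-\sigma_k$ and let $p$ be quadratic. By Lemma 10(a), $z$ is a facet point, with head $k$ and slope $p$, of some $W_\rho$ with $\rho_k=\sigma_k$. Fix a lift $\boldsymbol x\in\boldsymbol X$ of $x+\varepsilon e_k$ with signs $\tau$. For $v$ near $z$, replace $v_k$ by $\lambda+p^Tv$ and lift the resulting point to $\boldsymbol z\in\boldsymbol X$ with signs $\rho$. The scalar
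$$\boldsymbol\mu=(\tau_kt^{v_k}-\boldsymbol z_k)/\boldsymbol x_k$$
is positive and has valuation less than $-\varepsilon/2$. So $\boldsymbol z+\boldsymbol\mu\boldsymbol x\in\boldsymbol X$ is a lift of $v$ whose signs are those of $\rho$ with the $k$th reversed. This holds for all $v$ near $z$, contradicting (M).

*The valid vector.* Let $p$ be quadratic, and let $\mathcal L$ be the set of forms $\boldsymbol\ell$ that are nonnegative on $\boldsymbol X$ and satisfy $\mathsf{val}(\boldsymbol\ell)\le-h$. For each $l$ with $h_l$ finite, we find a form in $\mathcal L$ with $\mathsf{val}(\boldsymbol\ell_l)=-h_l$. A combination of these forms with generic positive real coefficients then proves the claim.

Let $\boldsymbol\ell^0\in\mathcal L$ be given by Lemma 11 for $S$. It works for $l=k$. It also works for $l\in I$. Otherwise, its negative $k$th term would dominate at the point $c+2\varepsilon e_l+\varepsilon e_k\in W_\sigma$.

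Let $l\in J$. If $\mathsf H(l,h)$ holds on all strata, then Lemma 11 supplies the form. Otherwise, some stratum has an interior point $x$ with $x_l=h_l$ and $x_m<h_m$ for $m\ne l$. For small $\delta>0$, the point $z^0\vee(x+\delta e_l)$ lies in $\Omega$ and in the next grid box in direction $l$. By maximality, this box is not blocked, so the point is a limit of free points $z$ of the box.

At $z+\varepsilon e_k\in S$, the $k$th term of $\boldsymbol\ell^0$ is negative and has valuation $\varepsilon$. All terms other than the $k$th and $l$th have valuation at most $0$. Therefore $\mathsf{val}(\boldsymbol\ell^0_l)+z_l>0$. Passing to the limit and letting $\delta\to0$ gives $\mathsf{val}(\boldsymbol\ell^0_l)=-h_l$. ∎

### 5.3 A finite description

**Proposition 14.** There are a finite set $\mathcal F$ of valid vectors and a finite set $\mathcal G$ of triples $(k,\phi,\psi)$, with $\phi,\psi\in\mathcal F$, with the following property. For every $\sigma$, the set $U_\sigma\subset\mathbb R^n$ of solutions of
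$$\begin{aligned}\ell^-(\sigma,x)&<\ell^+(\sigma,x)&&(\ell\in\mathcal F),\\ 2x_k&<\phi^+(\sigma,x)+\psi^+(\sigma,x)&&((k,\phi,\psi)\in\mathcal G)\end{aligned}\tag{2}$$
satisfies $\operatorname{int}W_\sigma\subset U_\sigma\subset W_\sigma$.

*Proof.* We first choose finitely many inequalities that hold on the interiors of all strata and exclude every generic facet point $c$. We keep the notation of Lemma 13.

*Linear facets.* The vector $h-c_k\mathbf 1$ takes finitely many values. For each value, head and sign $\sigma_k$ that occur, put in $\mathcal F$ the signed valuation $\ell$ of a form given by Lemma 11. Since $c\le h$ and $c_k=h_k$, we have $\ell^-(\sigma,c)\ge\ell^+(\sigma,c)$.

*Quadratic facets.* Let $I=\{i,j\}$ and $\theta_c=(c_j-c_i)/2$. By the definition of the grid, $c_k\mathbf 1-h=g(\theta_c)$, where
$$g_k(\theta)=0,\qquad g_l(\theta)=\alpha_l+\theta\ \ (l\in A),\qquad g_l(\theta)=\alpha_l-\theta\ \ (l\in A'),$$
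and all other entries are $-\infty$. Here $A\ni i$ and $A'\ni j$ are disjoint, and the data $(k,A,A',\alpha)$ take finitely many values. For fixed data, set
$$u(x)=\max_{l\in A}(\alpha_l+x_l),\qquad v(x)=\max_{l\in A'}(\alpha_l+x_l).$$
Let $\Theta$ be the set of real $\theta$ such that $g(\theta)$ is the modulus of a valid vector and
$$x_k\le\max(u(x)+\theta,\ v(x)-\theta)\quad\text{on all strata}.\tag{3}$$
The set $\Theta$ is closed and definable in $(\mathbb R,+,<)$, so it is a finite union of closed intervals. It contains $\theta_c$ by Lemma 13.

Take a component of $\Theta$, with endpoints $-\infty\le\theta_0\le\theta_1\le+\infty$. Validity is preserved under shifts and under limits that are not identically $-\infty$. Since there are finitely many sign patterns, there are valid vectors $\phi,\psi$ with
$$|\phi|=\lim_{\theta\to\theta_1}(g(\theta)-\theta\mathbf 1),\qquad|\psi|=\lim_{\theta\to\theta_0}(g(\theta)+\theta\mathbf 1).$$
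Put them in $\mathcal F$, and put $(k,\phi,\psi)$ in $\mathcal G$. On the strata, validity and (3) give
$$\phi^+=\max(u,v-2\theta_1),\qquad\psi^+=\max(v,u+2\theta_0).$$
Apply (3) at the point of the component nearest to $(v-u)/2$. This gives $2x_k\le\phi^++\psi^+$. The displayed expressions do not involve $x_k$, so the inequality is strict at interior points. If the component contains $\theta_c$, then equality holds at $c$, because $u(c)=c_k-\theta_c$ and $v(c)=c_k+\theta_c$.

Finally, add to $\mathcal F$ every valid vector that has a single finite entry, of modulus $0$. We now have $\operatorname{int}W_\sigma\subset U_\sigma$ for all $\sigma$.

*Nonempty strata.* The set $U_\sigma$ is open and stable under $\vee$ and shifts, so it is connected. It contains no generic facet point of $W_\sigma$, and hence no facet point. Thus it meets $\partial W_\sigma$ only in cells of codimension at least two, whose removal does not disconnect it. If $W_\sigma\neq\emptyset$, it follows that $U_\sigma\subset W_\sigma$.

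*Empty strata.* Suppose that $U_\tau\ne\emptyset=W_\tau$. Choose $\sigma$ with $W_\sigma\ne\emptyset$ that differs from $\tau$ in as few places as possible. Take $a\in\operatorname{int}W_\sigma$ and $b\in U_\tau$. After a perturbation and a shift, we have $a_l=b_l$ at one index where the signs differ, and $a_m>b_m$ at all other such indices.

Let $z$ be obtained from $a\vee b$ by lowering the $l$th coordinate by any amount. For $\ell\in\mathcal F$, put $M=\max(\ell^+(\sigma,a),\ell^+(\tau,b))$. All negative terms at $(\sigma,a)$ and $(\tau,b)$ are less than $M$. In particular, so is the $l$th term. Every other term at $(\sigma,z)$ is the larger of the two corresponding terms, with its sign. Hence $\ell^+(\sigma,z)=M>\ell^-(\sigma,z)$. Since $z\le a\vee b$, the quadratic inequalities hold as well. Thus $z\in U_\sigma\subset W_\sigma$.

There is a point $x\in W_\rho$ with $\rho_l=\tau_l$, since otherwise $b$ would violate one of the vectors with a single finite entry. Shift $x$ far down, and lower $z_l$ below $x_l$. Lemma 1(a) then shows that reversing $\sigma_l$ gives a nonempty stratum. This contradicts the choice of $\sigma$. ∎

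*Proof of Theorem 6, (2)⇒(1).* For $\ell\in\mathcal F$, put
$$\boldsymbol m_{\ell,l}=\operatorname{tsign}(\ell_l)\,t^{|\ell_l|}\boldsymbol x_l,\qquad\boldsymbol m_\ell=\sum_l\boldsymbol m_{\ell,l}.$$
Define $\boldsymbol Y$ by the constraints
$$\boldsymbol m_\ell+2n\,\boldsymbol m_{\ell,l}\ge0,\qquad\begin{pmatrix}\boldsymbol m_\phi&2n\boldsymbol x_k\\2n\boldsymbol x_k&\boldsymbol m_\psi\end{pmatrix}\succeq0,$$
for all $\ell\in\mathcal F$, all $l$, and all $(k,\phi,\psi)\in\mathcal G$. By (2), the resulting block diagonal pencil is positive definite at every lift, with signs $\sigma$, of a point of $U_\sigma$. So $\boldsymbol Y$ is the hyperbolicity cone of its determinant. Since $X$ is regular and $\mathsf{sval}(\boldsymbol Y)$ is closed, we get $X\subset\mathsf{sval}(\boldsymbol Y)$.

Conversely, let $\boldsymbol x\in\boldsymbol Y$ have nonzero coordinates with signs $\sigma$, and put $\boldsymbol M_\ell=\max_l\boldsymbol m_{\ell,l}$. The constraints imply
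$$\boldsymbol M_\ell>0,\qquad-2\boldsymbol m_{\ell,l}\le\boldsymbol M_\ell,\qquad4\boldsymbol x_k^2\le\boldsymbol M_\phi\boldsymbol M_\psi.$$
So the vector $(\log_t|\boldsymbol x_l(t)|)_l$ lies in $U_\sigma\subset W_\sigma$ for all large real $t$. Its limit $\mathsf{val}(\boldsymbol x)$ also lies in $W_\sigma$.

For an arbitrary $\boldsymbol x\in\boldsymbol Y$, apply this to $\boldsymbol x+t^{-M}\boldsymbol x^0$, where $\boldsymbol x^0\in\boldsymbol Y$ has nonzero coordinates. Letting $M\to\infty$ gives $\mathsf{sval}(\boldsymbol x)\in X$. ∎

## 6. PROOF OF THE LOWER BOUND

Let $\boldsymbol Y$ and $\pi$ be as in Theorem 8, with hyperbolic polynomial $\boldsymbol P$ and direction $\boldsymbol e$. Let $\Gamma\subset\mathbb R$ be a countable $\mathbb Q$-subspace that contains $1$ and all exponents occurring in $\boldsymbol P$, $\boldsymbol e$ and $\pi$. The series with exponents in $\Gamma$ form a subfield $\mathbb K_0$.

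A scalar or vector is *pure of class* $\rho\in\mathbb R/\Gamma$ if all its exponents lie in $\rho$. Nonzero pure scalars of distinct classes have distinct valuations, so their leading terms cannot cancel. When a vector is a finite sum of pure vectors of distinct classes, we call these its *components*.

**Lemma 15.** Let $\boldsymbol y\in\boldsymbol Y^\circ$ have components $\boldsymbol v_1,\dots,\boldsymbol v_s$, of classes $\rho_1,\dots,\rho_s$.

(a) If $\chi:\mathbb R/\Gamma\to\mathbb R$ is $\mathbb Q$-linear and all $|\chi(\rho_m)|$ are small enough, then $\sum_mt^{\chi(\rho_m)}\boldsymbol v_m\in\boldsymbol Y^\circ$.

(b) The polynomial $\boldsymbol Q(\boldsymbol z)=\boldsymbol P(\sum_m\boldsymbol z_m\boldsymbol v_m)$, which is hyperbolic with respect to $\mathbf 1$, has exactly one inner domain whose closure contains $0$.

*Proof.* (a) Each $D^j_{\boldsymbol e}\boldsymbol P(\boldsymbol y)$ has finitely many components. Their classes are sums of at most $\deg\boldsymbol P$ of the $\rho_m$. The substitution multiplies the component of class $\rho$ by $t^{\chi(\rho)}$. The dominant component remains dominant, so the sign does not change.

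(b) Choose a $\mathbb Q$-linear map $\chi$ such that the numbers $\xi_m=\chi(\rho_m)$ are distinct. For small $\varepsilon>0$ and any $\eta\in\mathbb R^s$, put
$$\boldsymbol z_m=\sum_lt^{\eta_l+\varepsilon(2\xi_l\xi_m-\xi_l^2)}.$$
By (a) and convexity, $\sum_m\boldsymbol z_m\boldsymbol v_m\in\boldsymbol Y^\circ$. If $\eta$ is small compared with $\varepsilon$, then $\mathsf{val}(\boldsymbol z_m)=\varepsilon\xi_m^2+\eta_m$. These valuations fill open sets arbitrarily close to $0$. So some inner domain has $0$ in its closure.

Let $C$ be any such domain, and let $\delta$ be the integer normal of a wall of $C$ through $0$. The coefficient of $\boldsymbol z^\mu$ in $\boldsymbol Q$ is pure of class $\sum_m\mu_m\rho_m$. Two monomials that tie along the wall have coefficients of equal valuation, so $\sum_m\delta_m\rho_m=0$.

The classes are distinct. By Lemma 9(b), the inequality of the wall is therefore $2x_k\le x_i+x_j$, with $2\xi_k=\xi_i+\xi_j$. The point $\varepsilon(\xi_m^2)_m$ satisfies all these inequalities strictly. It lies in $C$ for small $\varepsilon$, which proves uniqueness. ∎

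*Proof of Theorem 8.* The bound is attained by the cone in the variables $\boldsymbol a_i,\boldsymbol b_j,\boldsymbol z_{ij}\ge0$ defined by $\boldsymbol z_{ij}^2\le\boldsymbol a_i\boldsymbol b_j$, with $\boldsymbol y_k=\sum_{i+j=k}\boldsymbol z_{ij}$. For the lower bound, we construct $r^2+2r$ linearly independent vectors in $\mathbb K^N$.

Choose $\alpha,\omega\in\mathbb R$ that are linearly independent over $\mathbb Q$ modulo $\Gamma$. Define $w\in\mathbb R^{4r-1}$ by
$$w(a_i)=\alpha+i\omega,\qquad w(b_j)=-\alpha+j\omega,\qquad w(y_k)=k\omega/2.$$
These numbers have distinct classes. Let $L_{ij}$ be the affine $\mathbb Q$-line in $\mathbb R/\Gamma$ through $w(a_i)$ and $w(b_j)$. It passes through $w(y_{i+j})$ and has direction $2\alpha+(i-j)\omega$. Hence the lines with $i+j=k$ meet only at $w(y_k)$.

*Step 1: test points.* We claim that there is $\boldsymbol y^{ij}\in\boldsymbol Y^\circ$ with finitely many components, all with classes in $L_{ij}$, such that $\mathsf{val}(\pi\boldsymbol y^{ij})\le w$ with equality at $a_i$, $b_j$ and $y_{i+j}$.

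By (1), some point of $\boldsymbol Y$ has an image with these three valuations and with all other coordinates zero. Add $t^{-M}\boldsymbol e$ for large $M$, and truncate the series far enough. The resulting point $\boldsymbol y$ has all the required properties, except that its classes $\rho_m$ may lie outside $L_{ij}$.

Let $\rho_0$ be the class of $w(y_{i+j})$. Extend the direction of $L_{ij}$ to a basis of the space spanned by it and the differences $\rho_m-\rho_0$. Let $\chi$ vanish on that direction and send each other basis element $\beta$ to a small real number of class $-\beta$. This is possible because $\Gamma$ is dense. Extend $\chi$ linearly to $\mathbb R/\Gamma$.

Apply Lemma 15(a) to $t^{-w(y_{i+j})}\boldsymbol y$ and scale back. Components with classes in $L_{ij}$ are unchanged. The others change valuation slightly, and their classes move into $L_{ij}$. This proves the claim.

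Since $\pi$ is defined over $\mathbb K_0$, each component $\boldsymbol v$ of a test point satisfies $\mathsf{val}(\pi\boldsymbol v)\le w$. Equality can hold only in a coordinate where $w$ has the class of $\boldsymbol v$. We select the following components:

- $\boldsymbol u^{ij}$, the component of $\boldsymbol y^{ij}$ of class $w(y_{i+j})$;
- $\boldsymbol p^i$, the component of $\boldsymbol y^{i1}$ of class $w(a_i)$;
- $\boldsymbol q^j$, the component of $\boldsymbol y^{1j}$ of class $w(b_j)$.

In the coordinate that matches its class, the image of each selected vector is positive and has the valuation given by $w$. Suppose that these $r^2+2r$ vectors are linearly dependent.

*Step 2: the leading part of a relation.* Each selected vector is a power of $t$ times a vector over $\mathbb K_0$. So there is a relation in which vectors of class $\rho$ have pure coefficients of class $-\rho$. Multiply it by a power of $t$ so that the largest valuation of a coefficient is $0$. This maximum is attained only on vectors of a single class, and their coefficients lie in $\mathbb K_0$.

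That class is not $w(a_i)$ or $w(b_j)$, since the corresponding coordinate of the image would have a unique dominant term. So it is $w(y_k)$ for some $k$. Splitting the coefficients by sign, we obtain
$$\boldsymbol u:=\sum_{(i,j)\in E_+}\boldsymbol\lambda_{ij}\boldsymbol u^{ij}=\sum_{(i,j)\in E_-}\boldsymbol\lambda_{ij}\boldsymbol u^{ij}+\boldsymbol r.$$
Here $E_+$ and $E_-$ are disjoint sets of pairs with $i+j=k$, and the $\boldsymbol\lambda_{ij}\in\mathbb K_0$ are positive with valuation at most $0$. We may assume that valuation $0$ occurs in $E_+$. The $y_k$-coordinate of $\pi\boldsymbol u$ then has valuation $w(y_k)$. For some $\kappa>0$, the remainder $\boldsymbol r$ is a combination of components of test points with coefficients of valuation less than $-3\kappa$.

*Step 3: absorbing the remainder.* Apply Lemmas 15(b) and 9(a) to each test point, with components $\boldsymbol v_m$. We obtain numbers $\beta_m\in(-\kappa,\kappa)$ such that every positive combination of the $\boldsymbol v_m$ with coefficient valuations $\beta_m$ lies in $\boldsymbol Y^\circ$.

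For $\eta\in(\kappa,2\kappa)$, let $\boldsymbol g$ be the sum of the vectors $t^{\beta_m-\eta}\boldsymbol v_m$ over all components of all test points. Then
$$\boldsymbol g\in\boldsymbol Y^\circ,\qquad\boldsymbol g+\boldsymbol r\in\boldsymbol Y^\circ,\qquad\mathsf{val}(\pi\boldsymbol g)<w.$$
By avoiding countably many values of $\eta$, we ensure that no class of $\boldsymbol g$ lies on any line $L_{ij}$. The points
$$\boldsymbol y^+=\sum_{E_+}\boldsymbol\lambda_{ij}\boldsymbol y^{ij}+\boldsymbol g,\qquad\boldsymbol y^-=\sum_{E_-}\boldsymbol\lambda_{ij}\boldsymbol y^{ij}+\boldsymbol g+\boldsymbol r$$
lie in $\boldsymbol Y^\circ$. They have the form $\boldsymbol y^\pm=\boldsymbol u+\boldsymbol g+\boldsymbol f^\pm$, where $\boldsymbol u$, $\boldsymbol g$, $\boldsymbol f^+$ and $\boldsymbol f^-$ have pairwise disjoint sets of classes.

*Step 4: convexity of a domain.* Now let $\boldsymbol v_m$ be the components of $\boldsymbol y^++\boldsymbol y^-$, and let $C$ be the domain given by Lemma 15(b). Let $\mathbf 1_\pm$ be the indicator vector of the components that come from $\boldsymbol f^\pm$.

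For rational $\delta>0$, we can write $\boldsymbol y^++t^{-\delta}\boldsymbol y^-=\sum_m\boldsymbol z_m\boldsymbol v_m$, where the $\boldsymbol z_m\in\mathbb K_0$ are positive and $\mathsf{val}(\boldsymbol z)=-\delta\mathbf 1_-$. Lemma 15(b), applied to this point, shows that $-\delta\mathbf 1_-$ lies in the closure of an inner domain. For small $\delta$, that closure contains $0$, so the domain is $C$. Symmetrically, $-\delta\mathbf 1_+\in\overline C$.

By convexity, $x^*=-\frac\delta2(\mathbf 1_++\mathbf 1_-)$ lies in $\overline C$. Let $x\in C$ tend to $x^*$. The point $\sum_mt^{x_m}\boldsymbol v_m$ lies in $\boldsymbol Y$ by Lemma 9(a). The valuation of the $y_k$-coordinate of its image tends to $w(y_k)$, because the component $2\boldsymbol u$ dominates that coordinate.

In contrast, the valuations of all coordinates $a_i$ and $b_j$ stay below the corresponding entries of $w$ by a fixed positive amount. Indeed, the contributions of $\boldsymbol u$ and $\boldsymbol g$ are strictly below $w$, and those of $\boldsymbol f^\pm$ are lowered by about $\delta/2$. Since $2w(y_k)=w(a_i)+w(b_j)$ for $i+j=k$, this contradicts (1). ∎

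Theorem 8 is exact for the sets $X_r$, but we do not know whether they are the worst case.

**Problem 16.** Let $X\subset\mathbb T_\pm^n$ satisfy the assumptions of Theorem 6 and condition (F). Is $X$ the signed valuation of a linear image of a hyperbolicity cone of dimension $O(n^2)$?
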